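# On the limits of stability of gradient descent with second order dynamics for slowly varying cost functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibson et al. (2025) proved that the high-order tuner with gain $\gamma_t\in[1,3/2]$ is stable on every sequence of smooth convex costs with a common minimizer. They conjectured that Nesterov's method loses its stability on time-varying quadratics. We determine how slowly the cost must vary for gains above $3/2$ to be safe. Suppose the normalized Hessian changes by at most $\delta_t$ at step $t$, with $\delta_t$ nonincreasing. For a class of gain schedules that includes Nesterov's and every constant above $3/2$, the worst-case growth of the iterates over $T$ steps is, up to constant factors,

$$\exp\Big(\Theta\Big(\sum_{t<T}\min\{\gamma_t^5\delta_t^2,\ \delta_t^{1/3}\}\Big)\Big).$$

Dimension-free stability therefore holds if and only if $\sum_t\gamma_t^5\delta_t^2<\infty$. In particular, the constant $3/2$ can be raised exactly when $\sum_t\delta_t^2<\infty$. Nesterov's method keeps its $O(1/t^2)$ rate on quadratics when $\sum_t t^5\delta_t^2<\infty$, yet it can diverge in the plane with $\delta_t=O(t^{-3})$.

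## 1 Introduction

An optimizer that keeps learning after deployment faces a cost that changes at every step, and its iterates must stay bounded through those changes. Gradient descent has this property when the costs are smooth, convex and share a minimizer. Momentum can destroy it.

The High-order Tuner (HT) is a momentum method designed for this setting (Gaudio et al., 2021; Moreu & Annaswamy, 2020). Gibson et al. (2025) studied a tuning in which a single gain $\gamma_t$ interpolates between gradient descent ($\gamma_t=1$) and Nesterov's method ($\gamma_t\approx t/2$). Their Corollary 1.1 gives stability for $\gamma_t\le3/2$. They doubted that an unbounded gain could be stable, and conjectured that the guarantees for Nesterov's method on a fixed quadratic fail once the quadratic varies.

Their analysis lets the cost jump arbitrarily, and jumps in the Hessian are known to destabilize Nesterov's method (Attia & Koren, 2021). Costs generated by a physical process usually change little between samples, so slow variation is the natural assumption under which to seek a larger gain. The classical theory of slowly varying systems does not apply, because a frozen cost with a flat direction does not give an exponentially stable system.

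We find the rate of variation at which stability is lost, and the rate of growth beyond it. Our upper bound uses a Lyapunov candidate that contains the cost minus its Moreau envelope. Our matching lower bound repeatedly tilts the flat direction of a quadratic and returns it to where it started.

Section 2 sets up the problem. Section 3 contains a warm-up example, the two bounds, and results on the role of the dimension. Section 4 compares these with earlier work, Section 5 draws the consequences for acceleration, and Section 6 concludes.

## 2 Problem Statement and Update Rule

We work in $\mathbb R^N$ or $\ell_2$, with Euclidean and operator norms. Gibson et al. (2025) divide each gradient by a normalizer $N_t$ that bounds the smoothness of the cost. We absorb $N_t$ into the cost, subtract the optimal value, and place the common minimizer at the origin. With their parameter $\mu_t$ equal to $1$, the HT is

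$$x_t=\beta_tz_t+(1-\beta_t)y_t,\qquad y_{t+1}=x_t-g_t,\qquad z_{t+1}=z_t-\gamma_tg_t,\tag{1}$$

where $g_t=\nabla f_t(x_t)$ and $t\ge1$.

**Assumption 1.** Each $f_t$ is convex and $1$-smooth, and $f_t(0)=\min f_t=0$.

**Assumption 2.** There is a nonincreasing sequence $\delta_t\in[0,1]$ such that $\|\nabla f_{t+1}(x)-\nabla f_t(x)\|\le\delta_t\|x\|$ for all $x$ and $t$.

**Assumption 3.** For some $a\in[0,\frac12]$ and all $t$,

$$\beta_t=\frac1{\gamma_t+a},\qquad 1\le\gamma_t\le\gamma_{t+1}\le\gamma_t+\tfrac12,\qquad\gamma_{2t}\le2\gamma_t.$$

**Remark 1.** For quadratic costs $f_t(x)=\frac12x^\top H_tx$, Assumptions 1 and 2 read $0\preceq H_t\preceq I$ and $\|H_{t+1}-H_t\|\le\delta_t$. Changes in the normalizer count toward $\delta_t$. The choice $\delta_t\equiv1$ imposes no restriction, since under Assumption 1 every $\nabla f_t(x)$ lies in the ball with diameter $[0,x]$.

The case $a=0$ is the tuning in Corollary 1.1 of Gibson et al. (2025). We call $\gamma_t=(t+1)/2$ *Nesterov's schedule*. With $a=\frac12$ it is their form of Nesterov's method, with the time index shifted by one. With $a=0$ it is the usual form with momentum $(t-2)/(t+1)$.

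Our results are stated in terms of

$$\omega_t:=\min\{\gamma_t^5\delta_t^2,\ \delta_t^{1/3}\},\qquad\Omega_T:=\sum_{t<T}\omega_t.$$

The first entry attains the minimum exactly when $\gamma_t^3\delta_t\le1$.

Write $\bar\beta_t=1-\beta_t$ and $v_t=z_t-y_t$, and let $\Delta$ denote a forward difference. Then (1) gives

$$\Delta y_t=\beta_tv_t-g_t,\qquad v_{t+1}=\bar\beta_tv_t-(\gamma_t-1)g_t.\tag{2}$$

Within a single step we often drop the index $t$ and mark time $t+1$ with a plus. Since $z=x+\bar\beta v$, expanding the squares gives, for every real $\xi$,

$$\begin{aligned}\|z^+\|^2+\xi\|v^+\|^2-\|z\|^2-\xi\|v\|^2={}&-2\gamma g^\top x-\xi\beta(2-\beta)\|v\|^2\\&-2\bar\beta\big(\gamma+\xi(\gamma-1)\big)g^\top v+\big(\gamma^2+\xi(\gamma-1)^2\big)\|g\|^2.\end{aligned}\tag{3}$$

We also use the standard inequalities for smooth convex functions (Nesterov, 2018, Theorem 2.1.5), in the form

$$f_t(x)-\|g\|^2\le f_t(y^+)\le f_t(x)-\tfrac12\|g\|^2,\qquad g^\top x\ge f_t(x)+\tfrac12\|g\|^2.\tag{4}$$

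They imply $g^\top x\ge\|g\|^2$, and hence $\|y^+\|\le\|x\|$.

## 3 Stability for slowly varying functions

We start with an example that can be solved in closed form (§3.1). The general upper and lower bounds follow in §3.2 and §3.3, and §3.4 treats fixed dimensions.

### 3.1 Warm-up with one rotating regressor

**Proposition 1.** *Let $a=0$ and $\gamma_t\equiv\gamma>3/2$. For every $\delta\in(0,1]$ there are quadratic costs on $\mathbb R^2$, satisfying Assumptions 1 and 2 with $\delta_t\equiv\delta$, on which a trajectory of (1) grows exponentially.*

*Proof.* Put $\theta=1-1/\gamma>1/3$. By (2), $v_{t+1}=(\gamma-1)\Delta y_t$. If we initialize $v_1=(\gamma-1)(y_1-y_0)$ for some vector $y_0$, then $x_t=(1+\theta)y_t-\theta y_{t-1}$ for all $t\geq1$.

Let $u_t=(\cos t\alpha,\sin t\alpha)$ and $H_t=I-u_{t+1}u_{t+1}^\top$, so that $\|\Delta H_t\|=|\sin\alpha|$. The gradient step projects $x_t$ onto $u_{t+1}$. Hence $y_t=\lambda^tu_t$ is a trajectory whenever

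$$\lambda^2-(1+\theta)\lambda\cos\alpha+\theta\cos2\alpha=0.$$

At $\lambda=1$ the left side equals $(1-\cos\alpha)(1-\theta-2\theta\cos\alpha)$. This is negative for all small $\alpha>0$, so there is a root $\lambda>1$. ∎

**Remark 2.** The root is $1+(\gamma-\frac32)\alpha^2+O(\alpha^4)$, so the growth rate is quadratic in the drift. The next result shows that no slow variation can produce growth of first order.

### 3.2 A general upper bound

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose that the costs are quadratic, or that $\Delta\gamma_t\le\frac14$ for all $t$. There is an absolute constant $C$ such that, for all initial conditions and all $T$,*

$$\|y_T\|^2+\|z_T\|^2+\gamma_T^2f_T(y_T)+\sum_{t<T}\gamma_tf_t(x_t)\le C\gamma_1^2\,e^{C\Omega_T}\big(\|y_1\|^2+\|z_1\|^2\big).$$

*Proof.* We first derive a dissipation inequality with the cost frozen. We then subtract a Moreau envelope, so that the dissipation absorbs the first order effect of the drift. A final term handles fast drift.

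*Step 1: the frozen cost.* Define

$$W_t=\|z_t\|^2+\tfrac12\|v_t\|^2,\qquad A_t=(3\gamma_t-1)(\gamma_t+a-1).$$

Assumption 3 gives $A_t\beta=(3\gamma-1)\bar\beta$ and

$$\gamma^2-1\le(3\gamma-1)(\gamma-1)\le A_t\le A_{t+1}\le4\gamma^2,\qquad\Delta A_t\le6\gamma\,\Delta\gamma_t.\tag{5}$$

Write $F=f_t(y)$, $F^+=f_t(y^+)$ and $s=y^+-y$. Set $p=2$ for quadratic costs and $p=1$ otherwise, so that $\Delta\gamma_t\le p/4$. Convexity and (4), together with $g^\top x=2f_t(x)$ in the quadratic case, give

$$F^+-F\le\beta g^\top v-\tfrac12\|g\|^2,\qquad g^\top x\ge pF^++\|g\|^2.\tag{6}$$

Substituting (6) into (3) with $\xi=\frac12$ and using (5),

$$\Delta W_t+A_t(F^+-F)\le-2p\gamma F^+-\tfrac\beta2\|v\|^2-\gamma\|g\|^2.$$

Now $\Delta A_t\le\frac32p\gamma$, and $F^++\|g\|^2\ge f_t(x)$ by (4). Also $\frac\beta2\|v\|^2+\frac{3\gamma}4\|g\|^2\ge\frac{3\gamma}{10}\|s\|^2$ by (2) and Cauchy–Schwarz. Therefore

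$$\Delta W_t+A_{t+1}F^+-A_tF\le-\tfrac\gamma4f_t(x)-\tfrac\gamma4F^+-\tfrac{3\gamma}{10}\|s\|^2.\tag{7}$$

*Step 2: subtracting the envelope.* With $\nu=1/64$, define

$$E_t(y)=\min_u\{A_tf_t(u)+\nu\|y-u\|^2\},\qquad V_t=W_t+A_tf_t(y_t)-E_t(y_t).$$

Testing $u=y$ and $u=0$ shows that $V_t\ge W_t$ and $E_t(y)\le\nu\|y\|^2$.

Let $u$ attain the minimum in $E_{t+1}(y^+)$, and put $r=\|y^+-u\|$. The function being minimized is $2\nu$-strongly convex. Comparing its minimum with its values at $0$ and at $y^+$ gives

$$\|u\|^2+r^2\le\|y^+\|^2,\qquad2\nu r^2\le A_{t+1}\big(f_{t+1}(y^+)-f_{t+1}(u)\big).$$

Let $\psi=f_{t+1}-f_t$. The first inequality and Assumption 2, integrated from $u$ to $y^+$, give $|\psi(y^+)-\psi(u)|\le\delta\|y^+\|r$. The second inequality then gives

$$F^+\ge\frac{\nu r^2}{2\gamma^2}-\delta\|y^+\|r.\tag{8}$$

Using the same $u$ as a test point in $E_t(y)$,

$$E_t(y)-E_{t+1}(y^+)\le-A_{t+1}\psi(u)+2\nu r\|s\|+\nu\|s\|^2.$$

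Add this and $A_{t+1}\psi(y^+)$ to (7). Since $\frac{3\gamma}{10}-\nu\ge\frac\gamma4$,

$$\begin{aligned}\Delta V_t+\tfrac\gamma4f_t(x)&\le-\tfrac\gamma4F^++4\gamma^2\delta\|y^+\|r+2\nu r\|s\|-\tfrac\gamma4\|s\|^2\\&\le-\frac{r^2}{1024\gamma}+5\gamma^2\delta\|y^+\|r.\end{aligned}$$

The second line uses (8) and $2\nu r\|s\|-\frac\gamma4\|s\|^2\le4\nu^2r^2/\gamma$. Maximizing over $0\le r\le\|y^+\|$,

$$\Delta V_t+\tfrac\gamma4f_t(x)\le\min\{6400\gamma^5\delta^2,\ 5\gamma^2\delta\}\,\|y^+\|^2.\tag{9}$$

*Step 3: fast drift.* Let $\kappa_t=\max\{1,\gamma_t\delta_t^{1/3}\}\le\gamma_t$ and $U_t=V_t+(\kappa_t^2-1)\|y_t\|^2$. From $\|y\|^2\le3W_t$ and $\|y^+\|\le\|y\|+\|v\|/\gamma$ we obtain

$$\kappa^2\|y\|^2\le3U_t,\qquad\|v\|^2\le2U_t,\qquad\kappa^2\|y^+\|^2\le10U_t.$$

We bound the three terms in

$$\Delta U_t=\Delta V_t+(\kappa^2-1)\big(\|y^+\|^2-\|y\|^2\big)+(\kappa_{t+1}^2-\kappa^2)\|y^+\|^2.$$

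For the first term, the right side of (9) is at most $6400\,\omega_t\kappa^2\|y^+\|^2$. Indeed $\gamma^5\delta^2=\omega_t$ when $\kappa=1$, and $\gamma^2\delta=\omega_t\kappa^2$ when $\kappa>1$.

The second term vanishes when $\kappa=1$. Otherwise it is at most

$$\kappa^2\frac{\|v\|}{\gamma}\big(\|y\|+\|y^+\|\big)\le7\frac\kappa\gamma U_t=7\omega_tU_t.$$

The third term is positive only if $\kappa_{t+1}>1$. In that case $\gamma\delta^{1/3}>2/3$, so $\gamma\omega_t>(2/3)^6>1/12$. Since $\kappa_{t+1}\le(1+\frac1{2\gamma})\kappa$, we get $\kappa_{t+1}^2-\kappa^2\le\frac5{4\gamma}\kappa^2\le15\omega_t\kappa^2$.

Together these give, for an absolute constant $C$,

$$U_{t+1}+\tfrac{\gamma_t}4f_t(x_t)\le(1+C\omega_t)U_t.\tag{10}$$

Hence $U_T+\frac14\sum_{t<T}\gamma_tf_t(x_t)\le e^{C\Omega_T}U_1$. By (5), $U_1$ is at most an absolute multiple of $\gamma_1^2(\|y_1\|^2+\|z_1\|^2)$, and

$$\gamma_t^2f_t(y_t)\le(A_t+1)f_t(y_t)\le V_t+(\nu+\tfrac12)\|y_t\|^2\le3U_t.$$

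This proves the theorem. ∎

**Remark 3.** For nonquadratic costs with $\Delta\gamma_t$ as large as $\frac12$, the theorem holds with an extra factor $\gamma_T^C$. In that case (7) acquires an extra term $6\gamma\,\Delta\gamma_tF^+$. By (6), $\gamma^2F^+\le\gamma^2F+\frac12\|v\|^2\le4U_t$. So the factor in (10) increases by $24\Delta\gamma_t/\gamma_t$, and $\sum_{t<T}\Delta\gamma_t/\gamma_t\le2\log\gamma_T$.

### 3.3 A matching lower bound

**Theorem 2.** *Let the schedule satisfy Assumption 3 and $\sup_t\gamma_t>3/2$. There are $c,c',D>0$, depending only on the schedule, with the following property. For every nonincreasing sequence $\delta_t\in[0,1]$ there are quadratic costs on $\ell_2$ satisfying Assumptions 1 and 2, and a unit vector $y_1=z_1$, such that*

$$\max_{t\le T}\|x_t\|\ge c'e^{c\,\Omega_T}\qquad\text{for all }T.$$

*The iterates up to time $T$ can be realized in dimension at most $1+\log_2T$. The entire example can be taken in $\mathbb R^2$ in either of two cases:*

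*(a) the sequence $\gamma_t$ is bounded;*

*(b) $t\gamma_t^2\delta_t\ge D$ for all $t\ge t_1$, in which case $c'$ also depends on $t_1$.*

We prepare the proof with an indefinite quadratic form and a lemma that makes it grow. Fix $t_0$ with $\gamma_{t_0}>3/2$, and set $\eta=2-1/(\gamma_{t_0}-1)>0$. For $t\ge t_0$ define

$$\varrho_t=\frac{\gamma_t}{\gamma_t-1}\in(1,3),\qquad S_t=\|z_t\|^2-\varrho_t\|v_t\|^2.$$

The choice $\xi=-\varrho_t$ cancels the term $g^\top v$ in (3). Since $\varrho_t$ is nonincreasing,

$$\Delta S_t\ge\varrho_t\beta_t(2-\beta_t)\|v_t\|^2-\gamma_t\|g_t\|^2-2\gamma_tg_t^\top y_{t+1}.\tag{11}$$

Fix a unit vector $e_0$, and let $X_t,Y_t,Z_t,G_t$ be the $e_0$-components of $x_t,y_t,z_t,g_t$. Call the state *axial* if $y_t,z_t\in\mathbb Re_0$, $Y_t>0$ and $S_t>0$. An axial state satisfies $S_t\le Y_t(2Z_t-Y_t)$, so both $Z_t$ and $X_t$ exceed $Y_t/2$.

Suppose the state is axial at time $\tau$ and that $H_te_0=0$ for the next $j$ steps, where $1\le j\le\tau$. We say that the tuner *coasts*. The gradients vanish, $Z_t$ is constant, $Y_t$ moves monotonically toward it, and $S_t$ does not decrease. The state stays axial, and at time $\tau+j$,

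$$|Z-Y|\le(1+3\gamma_\tau/j)Y,\qquad S\le(3+6\gamma_\tau/j)Y^2.\tag{12}$$

The first bound is clear if $Z\le Y$. If $Z>Y$, it holds because each of the $j$ steps increased $Y_t$ by at least $(Z-Y)/(3\gamma_\tau)$. The second bound follows from the first.

We construct Hessians in the form $H=I-(I+B)^{-1}$ with $B\succeq0$. Then $0\preceq H\preceq I$, and

$$g=Hx\iff g=B(x-g),\qquad\|H-H'\|\le\|B-B'\|,\tag{13}$$

where the inequality follows from the resolvent identity. For a unit vector $e\perp e_0$, put

$$B_e(h,\phi)=h\,(e+\phi e_0)(e+\phi e_0)^\top.$$

**Lemma 3.** *There are an integer $\ell_0\ge3$ and positive constants $K,\varepsilon_0,c_1,C_1$, depending only on $\eta$, with the following property. Suppose the state is axial at a time $\tau\ge t_0$. Let $\ell$ be an integer with $\ell_0\le\ell\le\min\{\ell_0\gamma_\tau,\tau/3\}$, and let $0\le\varepsilon\le\varepsilon_0$. Then there are numbers $\phi_t$, vanishing unless $\tau<t<\tau+3\ell$, such that $B_t=B_e(K/\ell^2,\phi_t)$ produces an axial state at time $\tau+3\ell$ and*

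$$\|\Delta B_t\|\le C_1\varepsilon/\ell^3\ \text{ for all }t,\qquad S_{\tau+3\ell}\ge(1+c_1\varepsilon^2)S_\tau.$$

*Proof.* We prescribe a motion along $e$ that starts and ends at rest, and then solve for the tilts $\phi_t$ that produce it.

Write $\gamma=\gamma_\tau$. On $[\tau,\tau+3\ell]$ we have $\gamma\le\gamma_t\le2\gamma$, $\gamma_t-1\ge\gamma/3$ and $1/(3\gamma)\le\beta_t\le1/\gamma$. Coast for $\ell$ steps. By linearity we may rescale the state so that $Y_{\tau+\ell}=1$. Sums below run over $J=\{\tau+\ell,\dots,\tau+3\ell-1\}$.

*Step 1: the motion along $e$.* Let $b(i)=\sin^2(\pi i/\ell)$ on $[0,\ell]$ and $b(i)=0$ elsewhere. With $m=\varepsilon\gamma/\ell$, set

$$\hat v_t=m\big[b(t-\tau-\ell)-\lambda\,b(t-\tau-2\ell)\big],\qquad\hat g_t=-\frac{\beta_t\hat v_t+\Delta\hat v_t}{\gamma_t-1}.$$

Let $\hat z_\tau=0$, $\Delta\hat z_t=-\gamma_t\hat g_t$ and $\hat y_t=\hat z_t-\hat v_t$. These scalar sequences satisfy (2). Summation by parts gives

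$$\hat z_{\tau+3\ell}=\sum(\varrho_{t-1}-\varrho_t+\varrho_t\beta_t)\,\hat v_t.$$

The weights lie in $[1/(3\gamma),6/\gamma]$. We can therefore choose $\lambda\in[1/18,18]$ so that $\hat z_{\tau+3\ell}=\hat y_{\tau+3\ell}=0$.

Expanding $\hat g_t^2$ and using $2-\beta_t\varrho_t\ge\eta$,

$$\varrho_t\beta_t(2-\beta_t)\hat v_t^2-\gamma_t\hat g_t^2\ge\frac\eta{3\gamma}\hat v_t^2-\frac9\gamma\big(2|\hat v_t|+|\Delta\hat v_t|\big)|\Delta\hat v_t|.$$

We have $\sum\hat v_t^2\ge\frac38\ell m^2$, $|\hat v_t|\le18m$ and $|\Delta\hat v_t|\le18\pi m/\ell$. The right side thus sums to at least $(\eta\ell/8-C_0)m^2/\gamma$, with $C_0$ absolute. Fix $\ell_0\ge\max\{3,16C_0/\eta\}$. Then

$$\sum\big[\varrho_t\beta_t(2-\beta_t)\hat v_t^2-\gamma_t\hat g_t^2\big]\ge\frac\eta{16}\,\frac{\varepsilon^2\gamma}\ell.\tag{14}$$

*Step 2: size estimates.* From here on, constants in $O(\cdot)$ depend only on $\ell_0$. Note that $1/\gamma\le\ell_0/\ell$. The second differences of $b$ are at most $2\pi^2/\ell^2$ in absolute value. The first differences of $\beta_t$ and $1/(\gamma_t-1)$ are $O(\gamma^{-2})$. Hence

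$$\hat g_t=O(\varepsilon/\ell^2),\qquad\Delta\hat g_t=O(\varepsilon/\ell^3),\qquad\Delta\hat y_t=O(\varepsilon/\ell),\qquad\hat y_t=O(\varepsilon).$$

For $K\ge1$, put $h=K/\ell^2$ and $w_t=\hat g_t/h-\hat y_{t+1}$. Then $w_t$ vanishes outside $J$, and $w_t=O(\varepsilon)$ and $\Delta w_t=O(\varepsilon/\ell)$. By (12), both $|Z_{\tau+\ell}-Y_{\tau+\ell}|$ and $S_{\tau+\ell}$ are $O(\gamma/\ell)$.

*Step 3: the tilts.* Recursively for $t\in J$, let $Y_{t+1}$ be the larger root of

$$Y^2-X_tY+\hat g_tw_t=0,$$

and set $\phi_t=w_t/Y_{t+1}$ and $G_t=\phi_t\hat g_t$. Then $Y_{t+1}=X_t-G_t$. Moreover $h(\hat y_{t+1}+\phi_tY_{t+1})=\hat g_t$, so

$$g_t:=\hat g_t(e+\phi_te_0)=B_ty_{t+1}.$$

By (13), this is a trajectory of (1).

We check by induction that, for small $\varepsilon_0$, the root is real and at least $1/8$. If this holds at the earlier times of $J$, then the earlier values of $G$ are $O(\varepsilon^2/\ell^2)$. By (2), $Z_t-Y_t$ then differs from its value under continued coasting by $O(\varepsilon^2\gamma/\ell)$, and $X_t$ differs by $O(\varepsilon^2)$. Coasting keeps $X_t\ge1/2$, so $X_t\ge1/4$. As $\hat g_tw_t=O(\varepsilon^2)$, the root is real and at least $X_t/2\ge1/8$.

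The same estimates give $\Delta Y_t=O(1/\ell)$. Thus $\phi_t=O(\varepsilon)$ and $\Delta\phi_t=O(\varepsilon/\ell)$, including at the ends of $J$. For small $\varepsilon_0$ we have $|\phi_t|\le1$, and so $\|\Delta B_t\|\le3h|\Delta\phi_t|=O(K\varepsilon/\ell^3)$.

*Step 4: the gain.* Along this trajectory,

$$\|v_t\|^2\ge\hat v_t^2,\qquad\|g_t\|^2=(1+\phi_t^2)\hat g_t^2,\qquad g_t^\top y_{t+1}=\hat g_t^2/h.$$

Summing (11) and using (14),

$$S_{\tau+3\ell}-S_{\tau+\ell}\ge\frac\eta{16}\frac{\varepsilon^2\gamma}\ell-\sum\gamma_t\hat g_t^2\Big(\phi_t^2+\frac2h\Big)\ge\Big(\frac\eta{16}-O(\varepsilon^2+K^{-1})\Big)\frac{\varepsilon^2\gamma}\ell.$$

Choose $K$ large and $\varepsilon_0$ small, so that the last bracket is at least $\eta/32$. The growth bound follows because $S_\tau\le S_{\tau+\ell}=O(\gamma/\ell)$. At the final time the $e$-components vanish and $Y,S>0$, so the state is axial. ∎

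*Proof of Theorem 2.* We apply the lemma repeatedly on dyadic epochs $[n,2n)$, where $n=2^k\ge n_0$. Here $n_0$ is a power of two that is at least $\max\{t_0,2\gamma_1,6\ell_0\}$. In particular $\gamma_n\le n$. For each epoch set

$$\Lambda=\min\{\gamma_n,\delta_{2n}^{-1/3}\},\qquad\ell=\max\{\ell_0,\lfloor\Lambda/6\rfloor\},\qquad\varepsilon=c_2\delta_{2n}\Lambda^3,\qquad h_k=K/\ell^2,$$

where $c_2=\min\{\varepsilon_0,1/(12^3C_1)\}$. Then

$$\Lambda/12\le\ell\le\min\{\ell_0\Lambda,n/6\},\qquad\varepsilon\le\varepsilon_0,\qquad C_1\varepsilon/\ell^3\le\delta_{2n}.$$

Let $e_0,e_1,\dots$ be the standard basis of $\ell_2$. Start from $y_1=z_1=e_0$ and use

$$B_t=\sum_{2^k\ge n_0}B_{e_k}\big(h_k,\phi_t^{(k)}\big).$$

In $[5n/4,7n/4]$, apply Lemma 3 with $e=e_k$ on $\lfloor n/(6\ell)\rfloor\ge n/(12\ell_0\Lambda)$ consecutive blocks. Set all other tilts to zero, so that the tuner coasts outside these blocks. By (13) and the monotonicity of $\delta_t$, Assumptions 1 and 2 hold.

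We have $S_{n_0}=1$, and for some $c_3=c_3(\eta)>0$,

$$\log\frac{S_{2n}}{S_n}\ge c_3\,n\,\delta_{2n}^2\Lambda^5=c_3\,n\min\{\gamma_n^5\delta_{2n}^2,\delta_{2n}^{1/3}\}\ge\frac{c_3}{2\cdot4^5}\sum_{2n\le t<4n}\omega_t.\tag{15}$$

The last step uses $\gamma_t\le4\gamma_n$ and $\delta_t\le\delta_{2n}$ on $[2n,4n)$. The tuner coasts through the final quarter of each epoch, so (12) gives $S_{2n}\le51Y_{2n}^2\le204\|x_{2n}\|^2$.

Given $T\ge2n_0$, choose $n$ with $2n\le T<4n$ and sum (15) over the epochs up to $n$. The times $t<2n_0$ contribute at most $2n_0$ to $\Omega_T$, so the bound follows. For $T<2n_0$ it follows from $\|x_1\|=1$. Up to time $T$, the trajectory lies in the span of $e_0$ and the $e_k$ with $k\le\log_2T$, which is invariant under $H_1,\dots,H_T$.

In case (a), use $\Lambda=1$ in every epoch. Then $h_k$ is constant, and a single direction $e$ serves for all epochs. The lower bound in (15) loses only a factor $(\sup_t\gamma_t)^5$.

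In case (b), take $n_0\ge t_1$ and again use a single direction $e$. Raise $h$ linearly from $0$ to $h_k$ in the first quarter of each epoch, and lower it to $0$ in the last quarter. The tilt is zero at those times, so the tuner still coasts. Assumption 2 holds if $h_k\le n\delta_{2n}/4$, for which $n\delta_{2n}\Lambda^2\ge576K$ suffices. The hypothesis gives $n\delta_{2n}\gamma_n^2\ge D/8$, and hence $n\delta_{2n}^{1/3}\ge(D/8)^{1/3}$. So $D=8(576K)^3$ works. ∎

**Remark 4.** The lemma explains both exponents. Tilting a curvature of size $\ell^{-2}$ by an angle $\varepsilon$ over $\ell$ steps requires drift $\delta\asymp\varepsilon/\ell^3$. It yields growth $\varepsilon^2/\ell\asymp\ell^5\delta^2$ per step. The length $\ell$ is limited by the memory $\gamma$ of the tuner and by the condition $\varepsilon\lesssim1$.

**Corollary 2.1.** *Fix a schedule as in Theorem 2 and a nonincreasing sequence $\delta_t\in[0,1]$. All trajectories of (1), on all quadratic costs on $\ell_2$ satisfying Assumptions 1 and 2, are bounded if and only if*

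$$\sum_t\gamma_t^5\delta_t^2<\infty.\tag{16}$$

*If $\Delta\gamma_t\le\frac14$, the same equivalence holds for all costs satisfying Assumptions 1 and 2. In both cases (16) also gives $f_t(x_t)\to0$ and $f_t(y_t)=O(\gamma_t^{-2})$.*

*Proof.* By Theorems 1 and 2, it suffices to show that $\sum\omega_t<\infty$ implies (16). If $\gamma_n^3\delta_n>1$, then $\omega_t\ge1/(32\gamma_n)$ for $n/2\le t\le n$. For large $n$ these terms sum to at least $1/64$, so this can happen only finitely often. Hence $\omega_t=\gamma_t^5\delta_t^2$ for all large $t$. ∎

### 3.4 The role of the dimension

The plane is necessary in Proposition 1. Infinite dimension is necessary in Corollary 2.1 when the drift is close to the threshold for Nesterov's schedule.

**Proposition 2.** *Let Assumptions 1–3 hold with quadratic costs on $\mathbb R^N$. All trajectories are bounded in each of the following cases:*

*(a) $N=1$ and $\gamma_t^3\delta_t\le2^{-12}$ for all large $t$;*

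*(b) $N$ is finite, the schedule is Nesterov's, and $\limsup t^3\delta_t<1/16$.*

*Proof.* We replace the envelope by a quadratic form. For matrices with $0\preceq Q_t\preceq\frac12A_tH_t$ and $Q_t\preceq\nu I$, let

$$V_t=W_t+A_tf_t(y_t)-y_t^\top Q_ty_t\ge W_t.$$

Since $\|Q_ty^+\|^2\le4\nu\gamma^2F^+$,

$$y^\top Q_ty-(y^+)^\top Q_ty^+\le2\|Q_ty^+\|\|s\|+\nu\|s\|^2\le\tfrac\gamma4F^++\tfrac{3\gamma}{10}\|s\|^2.$$

Combining this with (7) and $f_t(x)\ge F^+$ gives

$$\Delta V_t\le-\tfrac\gamma4F^++(y^+)^\top M_ty^+,\qquad M_t:=\tfrac12A_{t+1}\Delta H_t-\Delta Q_t.\tag{17}$$

(a) Take $Q_t=\min\{\frac12A_tH_t,\nu\}$. Then

$$M_t\le(\tfrac12A_{t+1}H_{t+1}-\nu)_+-(\tfrac12A_{t+1}H_t-\nu)_+\le2\gamma^2\delta.$$

If $M_t>0$, then $H_{t+1}>2^{-7}\gamma^{-2}$. For large $t$ this gives $H_t\ge2^{-8}\gamma^{-2}$, and so $M_t\le\gamma H_t/8$. By (17), $V_t$ is eventually nonincreasing.

(b) The matrices $H_t$ converge to some $H_\infty$, and $\frac12A_t\|H_t-H_\infty\|\le2\gamma_t^2\sum_{j\ge t}\delta_j\le\nu$ for large $t$. Choose $\lambda\in(0,1)$ so that $H_\infty$ has no eigenvalue in $(0,2\lambda)$. Eventually every eigenvalue of $H_t$ is either at least $\lambda$, or at most $\|H_t-H_\infty\|\le\lambda/2$.

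Let $\chi$ be a Lipschitz function that vanishes on $[0,\lambda/2]$ and equals the square root on $[\lambda,1]$. Put $R_t=\chi(H_t)$ and $Q_t=\frac12A_t(H_t-R_t^2)$. For large $t$ this choice is admissible, and

$$M_t\preceq\tfrac12A_{t+1}(R_{t+1}^2-R_t^2),\qquad\|R_ty^+\|^2\le2F^+.$$

A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm. So $\|\Delta R_t\|\le C'\delta_t$, with $C'$ depending on $N$ and $\lambda$. Therefore

$$(y^+)^\top M_ty^+\le2\gamma^2\big(2C'\delta\|y^+\|\sqrt{2F^+}+C'^2\delta^2\|y^+\|^2\big)\le\tfrac\gamma4F^++C''\gamma^3\delta^2\|y^+\|^2.$$

Since $\|y^+\|^2\le\|x\|^2\le3V_t$ and $\sum\gamma_t^3\delta_t^2<\infty$, (17) shows that $V_t$ is bounded. ∎

## 4 Connections to existing literature

### 4.1 High-order tuner

For a constant gain and $a=0$, Gibson et al. (2025) prove boundedness under arbitrary variation when $1\le\gamma\le3/2$. For every larger constant gain, Corollary 2.1 and Theorem 2(a) show that boundedness holds exactly when $\sum\delta_t^2<\infty$. This is true for all smooth convex costs and in every dimension $N\ge2$. Their simulations use a scalar parameter, for which Proposition 2(a) rules out instability under sufficiently slow variation of a quadratic.

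The form $\|z\|^2+\xi\|y-z\|^2$ in (3) is their Lyapunov candidate. With negative $\xi$ it becomes an instability certificate in the manner of Chetaev (1961). The gain $3/2$ corresponds to momentum $1/3$, which is also the bound of Alvarez & Attouch (2001) for the inertial proximal method.

### 4.2 Accelerated methods

Chen et al. (2018) analyze the stability of Nesterov's method on a fixed quadratic. Attia & Koren (2021) prove exponential instability using a Hessian that switches between its extreme values. Their mechanism already gives the qualitative conjecture of Gibson et al. when jumps are allowed. These are the endpoints $\delta_t\equiv0$ and $\delta_t\equiv1$, and Theorems 1 and 2 cover every nonincreasing drift between them.

Madden et al. (2020) make the heavy ball method diverge by rotating a quadratic through a right angle at each step. Banman et al. (2022) explain divergence under periodic covariate shift by parametric resonance. Pasechnyuk-Vilensky & Takáč (2026) study the first order response of Chebyshev methods to perturbations of a positive definite Hessian. We know of no earlier necessary and sufficient condition on the drift, and no earlier matching growth bounds.

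Step 1 of Theorem 1 is the standard potential argument for acceleration (Bansal & Gupta, 2019). It uses the extra dissipation available on quadratics, as do Aujol et al. (2019). Charging the drift directly to that potential gives the sufficient condition $\sum\gamma_t^2\delta_t<\infty$. For a constant gain this requires summable drift. Subtracting the envelope of Moreau (1965) weakens the requirement to square summability.

### 4.3 Slowly varying systems

Desoer (1970) shows that slow variation preserves stability when the frozen systems are uniformly exponentially stable. Square summability conditions appear in the asymptotic theory of difference equations with separated eigenvalues (Benzaid & Lutz, 1987). Here the frozen systems may be only marginally stable, and the spectrum of the Hessian may accumulate at zero. Theorem 2 exploits this by using a different curvature at each time scale.

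## 5 How slowly must the cost vary for acceleration to survive?

Gibson et al. (2025, §6) observe that convergence rates for time-varying costs need an assumption beyond a common minimizer. For Nesterov's schedule on quadratics, our results give the following answers as $T\to\infty$.

| Drift $\delta_t$ for large $t$ | Worst case of $\max_{t\le T}\lVert x_t\rVert$ | Dimension |
|---|---|---|
| $t^{-q}$, with $0\le q<3$ fixed | $\exp\Theta(T^{1-q/3})$ | attained in $\mathbb R^2$ |
| $d\,t^{-3}$, with $d$ large | $T^{\Theta(d^{1/3})}$ | attained in $\mathbb R^2$ |
| $d\,t^{-3}$, with $0<d<1/16$ | $T^{\Theta(d^2)}$ | attained in $\ell_2$; each trajectory in $\mathbb R^N$ is bounded |
| $\sum t^5\delta_t^2<\infty$ | bounded, with $f_T(y_T)=O(T^{-2})$ | uniform in the dimension |

Thus the conjectured instability occurs even when the Hessians have finite total variation and converge at rate $O(t^{-2})$. By Remark 3, the first two rows also describe the worst case over all smooth convex costs.

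A gain that grows more slowly tolerates more drift. Take $\gamma_t=1+t^\sigma/4$ with $0<\sigma\le1$, and $\delta_t=t^{-q}$. By Corollary 2.1, the tuner is stable on all admissible smooth convex costs exactly when $q>(1+5\sigma)/2$. An unbounded gain can therefore be stable even when the total drift is infinite.

## 6 Conclusions

For the tuners in Assumption 3, a gain above $3/2$ is stable in a dimension-free sense exactly when $\sum_t\gamma_t^5\delta_t^2$ is finite. Beyond that point, $\Omega_T$ gives the logarithm of the worst-case growth up to constants. These statements hold for all smooth convex costs when $\Delta\gamma_t\le\frac14$, and for quadratics up to and including Nesterov's schedule.

Two questions about Nesterov's schedule remain open. We have not found the critical constant $d$ in the drift $d\,t^{-3}$ for a fixed dimension. We also do not know whether (16) suffices for nonquadratic costs, where Remark 3 leaves a polynomial factor.
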